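# A Strongly Convergent Extragradient Method with Optimal Constraintwise Complexity for Systems of Lipschitz Pseudomonotone Variational Inequalities and Demicontractive Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study consistent systems of $N$ variational inequalities and $M$ fixed point problems in a real Hilbert space, with $m=N+M\ge2$. The cost operators are pseudomonotone, uniformly continuous and demiclosed at zero, and the mappings $T_j$ are demicontractive with $I-T_j$ demiclosed at zero. This includes the setting in which Jolaoso and Aphane proved strong convergence without a rate. We give a randomized extragradient-type method that converges strongly along every run and has explicit residual bounds. For Lipschitz cost operators, $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ operator evaluations produce a random point at which each constraint has expected residual at most $\varepsilon$. The implied constant depends only on the initial distance and on the Lipschitz and demicontractivity constants. In infinite dimensions and for $M\ge1$, we prove that this order is optimal and that deterministic methods need $\Omega(m\varepsilon^{-1})$ evaluations. The same method makes all residuals at most $\varepsilon$ at one point with $O(m\varepsilon^{-2})$ evaluations, and $\Omega(M\varepsilon^{-2})$ are necessary for that task.

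**Keywords:** extragradient method; systems of variational inequalities; pseudomonotone; demicontractive; strong convergence; oracle complexity

**MSC:** 65K15; 47J25; 65J15; 90C60

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $A:H\to H$, we write $VI(C,A)$ for the set of points $x^*\in C$ satisfying the variational inequality (VI)
$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$
Convex feasibility problems and models with several equilibrium conditions lead to the following system.

**Problem 1.** *Given pseudomonotone operators $A_1,\dots,A_N$ and demicontractive mappings $T_1,\dots,T_M$ on $H$, with $m=N+M\ge2$, find a point of*
$$Sol=\bigcap_{i=1}^NVI(C,A_i)\cap\bigcap_{j=1}^MFix(T_j).$$

The violation of the $m$ constraints is measured by the usual residuals
$$e_i(x)=\|x-P_C(x-A_ix)\|\quad(1\le i\le N),\qquad e_{N+j}(x)=\|x-T_jx\|\quad(1\le j\le M).\tag{2}$$

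Most algorithms for Problem 1 descend from the extragradient method of Korpelevich [1]. Strongly convergent parallel versions for monotone Lipschitz operators were given by Censor et al. [2], Hieu [3], and Anh and Phuong [4]. Jolaoso and Aphane [5] treated pseudomonotone operators that are uniformly continuous and weakly sequentially continuous. They find points $z_n^i$ by an Armijo search between $x_n$ and $P_C(x_n-A_ix_n)$, and then set
$$\begin{cases}w_n=P_{D_n}x_n,\quad D_n=\{x:\sum_i\beta_n^i\langle A_iz_n^i,x-z_n^i\rangle\le0\},\\ u_n=\delta_{n,0}w_n+\sum_j\delta_{n,j}T_jw_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)u_n,\end{cases}\tag{3}$$
where $f$ is a contraction and $B$ is a strongly positive bounded linear operator. Their main theorem asserts strong convergence to a point of $Sol$. More recently, Combettes and Madariaga [6] and Madariaga [7] studied randomly activated families of firmly quasi-nonexpansive operators. The latter obtains almost sure strong convergence to the nearest common fixed point.

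Strong convergence does not tell us how much work a prescribed accuracy requires, or how that work grows with $m$. Let $D$ be the distance from the starting point to $Sol$. For Lipschitz cost operators, if one always treats the most violated constraint, summing the Fejér inequality gives the standard bound of $O(mD^2/\varepsilon^2)$ evaluations.

Better bounds are known for minimizing the maximum of $m$ convex $1$-Lipschitz functions on a ball of radius $D$. Carmon et al. [8] gave a lower bound of order $m(D/\varepsilon)^{2/3}+(D/\varepsilon)^2$, and Asi et al. [9] obtained the upper bound
$$O\Big(\Big[m\Big(\frac{D\log m}{\varepsilon}\Big)^{2/3}+\Big(\frac D\varepsilon\Big)^2\Big]\log^2\frac D\varepsilon\Big).\tag{4}$$
The algorithms of [8,9] rely on both convexity and Lipschitz continuity. The residuals (2) are in general nonconvex, and those of demicontractive mappings may be discontinuous.

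In this paper we propose a method for Problem 1 with the following properties.

- Under hypotheses on the operators that are weaker than those of [5], it converges strongly to an identified point of $Sol$ for *every* outcome of its random choices. With step sizes of order $1/t$, it also satisfies explicit residual bounds (Theorem 1 and Corollary 1).
- For Lipschitz cost operators, with the Lipschitz and demicontractivity constants fixed, it returns a random point $\hat x$ with $\max_i\mathbb E\,e_i(\hat x)\le\varepsilon$ after
$$O\big(m(D/\varepsilon)^{2/3}+(D/\varepsilon)^2\big)\tag{5}$$
evaluations. We call this the *constraintwise* criterion. In infinite dimensions and for $M\ge1$, no randomized method has a better order. Every deterministic method, including (3), needs $\Omega(mD/\varepsilon)$ evaluations (Theorem 2).
- In the same setting, the method meets the stronger criterion $\max_ie_i(\hat x)\le\varepsilon$ with $O(mD^2/\varepsilon^2)$ evaluations. We prove that $\Omega(MD^2/\varepsilon^2)$ are necessary, so (5) cannot hold for this criterion in general.
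- For consistent systems of convex Lipschitz inequalities, an average of the iterates has expected largest violation at most $\varepsilon$ at the cost (5). This removes all logarithms from (4) when the optimal value is known (Corollary 2).

Several ingredients are borrowed. The half-space attached to a VI comes from He [10] and Solodov and Tseng [11], and the anchoring step from Yamada [12]. Reweighting violated constraints goes back to Clarkson [13], and our weight update has the form of the Soft-Bayes rule [14]. Balancing greedy steps against multiplicative weights is in the spirit of the width reduction of Christiano et al. [15]. The lower bounds adapt the chain constructions of [8,16].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a_+=\max\{a,0\}$. For a nonempty closed convex set $K$, all $x\in H$ and all $p\in K$, the metric projection satisfies
$$\langle x-P_Kx,P_Kx-p\rangle\ge0,\qquad\|P_Kx-p\|^2\le\|x-p\|^2-\|x-P_Kx\|^2.\tag{6}$$

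**Definition 1.** *An operator $A:H\to H$ is*

1. *pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;*
2. *$\eta$-strongly monotone, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;*
3. *demiclosed at zero if $x_k\rightharpoonup x$ and $Ax_k\to0$ imply $Ax=0$.*

Every weakly sequentially continuous operator is demiclosed at zero. So is every operator for which $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous, a condition used in later work such as [17].

**Definition 2.** *A mapping $T:H\to H$ with $Fix(T)\ne\emptyset$ is $\kappa$-demicontractive, where $\kappa\in[0,1)$, if*
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2\quad\forall x\in H,\ p\in Fix(T).$$
*For $\kappa=0$ it is called quasi-nonexpansive.*

The defining inequality is equivalent to
$$\langle x-Tx,x-p\rangle\ge\tfrac{1-\kappa}2\|x-Tx\|^2.\tag{7}$$
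A point $p$ is fixed exactly when (7) holds for all $x$, so $Fix(T)$ is closed and convex.

**Lemma 1** ([18]). *If $A$ is pseudomonotone and continuous, then $x\in VI(C,A)$ if and only if $x\in C$ and $\langle Aw,w-x\rangle\ge0$ for all $w\in C$. In particular, $VI(C,A)$ is closed and convex.*

**Lemma 2** ([19]). *Let $\Gamma_t\ge0$, $a_t\in(0,1)$ and $b_t\in\mathbb R$ satisfy $\sum_ta_t=\infty$ and $\Gamma_{t+1}\le(1-a_t)\Gamma_t+a_tb_t$. Suppose that $\limsup_kb_{t_k}\le0$ for every subsequence with $\liminf_k(\Gamma_{t_k+1}-\Gamma_{t_k})\ge0$. Then $\Gamma_t\to0$.*

The next fact is standard. We include the proof because we need it at points outside $C$.

**Lemma 3.** *Let $x,d\in H$ and $y_\lambda=P_C(x-\lambda d)$. Then $\|x-y_\lambda\|/\lambda$ is nonincreasing in $\lambda>0$.*

**Proof.** Let $\lambda<\lambda'$, $a=x-y_\lambda$ and $b=x-y_{\lambda'}$. Two applications of (6) give $\langle a/\lambda-b/\lambda',b-a\rangle\ge0$. By the Cauchy–Schwarz inequality,
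$$(\|a\|-\|b\|)(\|a\|/\lambda-\|b\|/\lambda')\le0.$$
If the second factor were negative, the first would be negative too, which is impossible. □

## 3. Algorithm and Convergence Analysis

**Assumption 1.**

(A1) *Each $A_i:H\to H$ is pseudomonotone, uniformly continuous and demiclosed at zero.*

(A2) *Each $T_j:H\to H$ is $\kappa$-demicontractive, and $I-T_j$ is demiclosed at zero.*

(A3) *$F:H\to H$ is $\eta$-strongly monotone and $\Lambda$-Lipschitz, with $0<\eta\le\Lambda$.*

(A4) *$Sol\ne\emptyset$.*

The operator $F$ selects the limit. Since $Sol$ is closed and convex, there is exactly one $z\in VI(Sol,F)$. Given a starting point $x_1$, put
$$R=\max\{\|x_1-z\|,\ 2\|Fz\|/\eta\}.$$
The setting of [5] corresponds to $F=B-\gamma f$, which satisfies (A3) under the assumptions made there. For $Fx=x-x_1$ we have $\eta=\Lambda=1$, $z=P_{Sol}x_1$ and $R=2\,dist(x_1,Sol)$.

We attach an elementary step $U_i$ to each constraint. For $i\le N$ and $x\in H$, let $\lambda$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that $y=P_C(x-\lambda A_ix)$ satisfies
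$$\lambda\|A_ix-A_iy\|\le\tfrac12\|x-y\|.\tag{8}$$
Put $U_ix=x$ if $y=x$, and otherwise
$$U_ix=x-\frac{\langle d,x-y\rangle}{\|d\|^2}\,d,\qquad d=x-y-\lambda(A_ix-A_iy).$$
For $j\le M$, put $U_{N+j}x=x-\frac{1-\kappa}2(x-T_jx)$. Finally, let
$$r_i(x)=\|x-U_ix\|,\qquad i=1,\dots,m.$$

---

**Algorithm 1: Reweighted extragradient method**

**Initialization:** Choose $x_1\in H$ and positive numbers $\alpha_t$.

**Stages:** For $n=1,2,4,8,\dots$, let $\theta=(\ln m)/n$ and reset $\pi_n=(\frac1m,\dots,\frac1m)$. Perform Steps 1–4 for each $t$ in $W_n=\{n,\dots,2n-1\}$, in increasing order.

**Step 1 (sampling).** Independently draw $i_0,\dots,i_{m-1}$ from $\pi_t$, and draw $\tau$ uniformly from $\{0,\dots,m-1\}$, independently of these indices. Compute
$$v_0=x_t,\qquad v_{s+1}=U_{i_s}v_s\quad(0\le s<m),\qquad u_t=v_\tau,\qquad q_t=\sum_{s=0}^{m-1}\|v_{s+1}-v_s\|^2.$$

**Step 2 (parallel sweep).** Compute $U_1u_t,\dots,U_mu_t$ in parallel, and set
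$$\rho_t=\max_ir_i(u_t),\qquad\sigma_t=\Big(\sum_i\pi_t^i\,r_i(u_t)^2\Big)^{1/2}.$$
Let $j_t$ be the least index attaining the maximum.

**Step 3 (new iterate).** Set $w_t=v_m$ if $q_t\ge\rho_t^2$, and $w_t=U_{j_t}u_t$ otherwise. Put
$$x_{t+1}=w_t-\alpha_tFw_t.$$

**Step 4 (new weights).** If $\sigma_t=0$, set $\pi_{t+1}=\pi_t$. Otherwise set
$$\pi_{t+1}^i=\pi_t^i\,\frac{1+\theta\,r_i(u_t)^2/\sigma_t^2}{1+\theta},\qquad i=1,\dots,m.$$

**Output of stage $n$:** Define
$$\bar\rho_n=\Big(\frac4n\sum_{t\in W_n}\rho_t^2\Big)^{1/2},\quad\bar\sigma_n=\Big(\frac4n\sum_{t\in W_n}\sigma_t^2\Big)^{1/2},\quad G_n=\{t\in W_n:\rho_t\le\bar\rho_n,\ \sigma_t\le\bar\sigma_n\}.$$
Return $\hat u_n=u_t$, where $t$ is drawn uniformly from $G_n$.

---

**Remark 1.** Each $\pi_t$ is a probability vector with positive entries. Each of the two tests defining $G_n$ rejects at most $n/4$ indices, so $|G_n|\ge n/2$. An iteration uses $2m$ elementary steps, and hence fewer than $4mn$ are used up to the end of stage $n$. All random variables in this section take finitely many values.

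**Assumption 2.**

(B1) *$0<\alpha_t\le\eta/\Lambda^2$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.*

(B2) *$\alpha_t\le\eta/(\Lambda^2t)$ for all $t$.*

Both conditions hold for $\alpha_t=\eta/(\Lambda^2t)$. Condition (B2) is needed only for the rates.

The modulus of continuity of a uniformly continuous map on $H$ is finite and subadditive, so it has a concave majorant tending to zero at the origin. We may therefore fix a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$ and $\|A_ix-A_iy\|\le\omega(\|x-y\|)$ for all $i,x,y$. Put
$$\psi(r)=\frac{3r}{1-\kappa}+2\omega(6r).$$
The algorithm does not use $\omega$.

**Lemma 4.** *Under Assumption 1, each $U_i$ is well defined. For all $x\in H$, $p\in Sol$ and $i\le m$,*
$$\|U_ix-p\|^2\le\|x-p\|^2-r_i(x)^2,\qquad e_i(x)\le\psi(r_i(x)).\tag{9}$$

**Proof.** For $i>N$, the first inequality follows by expanding the square and using (7). The second holds because $e_i=2r_i/(1-\kappa)$.

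Let $i\le N$, and write $A=A_i$ and $y_\lambda=P_C(x-\lambda Ax)$. As $\lambda\to0$, we have $y_\lambda\to P_Cx$. If $x\notin C$, the left side of (8) tends to zero while the right side has a positive limit. If $x\in C$ and $e_i(x)>0$, then $\|Ax-Ay_\lambda\|\to0$, whereas $\|x-y_\lambda\|/\lambda\ge e_i(x)$ by Lemma 3. If $e_i(x)=0$, then $\lambda=1$ is accepted. Thus the search terminates.

Let $\lambda,y$ be the accepted values. If $y=x$, Lemma 3 gives $e_i(x)=0$, and (9) is clear. Suppose $y\ne x$. By (8),
$$\langle d,x-y\rangle\ge\tfrac12\|x-y\|^2,\qquad\|d\|\le\tfrac32\|x-y\|.$$
Hence $d\ne0$, $r_i(x)\ge\frac13\|x-y\|$, and $U_ix$ is the projection of $x$ onto $\{w:\langle d,y-w\rangle\ge0\}$. This half-space contains $p$, because (6) and Lemma 1 give
$$\langle d,y-p\rangle=\langle x-\lambda Ax-y,y-p\rangle+\lambda\langle Ay,y-p\rangle\ge0.$$
The first inequality in (9) now follows from (6).

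If $\lambda=1$, then $e_i(x)=\|x-y\|\le3r_i(x)$. Otherwise $2\lambda$ was rejected, and two applications of Lemma 3 yield
$$e_i(x)\le\frac{\|x-y_{2\lambda}\|}{2\lambda}<2\|Ax-Ay_{2\lambda}\|\le2\omega(2\|x-y\|)\le2\omega(6r_i(x)).\qquad\square$$

**Lemma 5.** *Under Assumption 1, if $p_k\rightharpoonup p$ and $\max_ir_i(p_k)\to0$, then $p\in Sol$.*

**Proof.** By (9), $e_i(p_k)\to0$ for all $i$. Thus (A2) gives $p\in Fix(T_j)$ for all $j$.

Fix $i\le N$, and put $A=A_i$ and $y_k=P_C(p_k-Ap_k)$. Then $y_k\rightharpoonup p$, so $p\in C$. The sequence $\{Ap_k\}$ is bounded. For each $w\in C$, (6) gives
$$\langle Ap_k,p_k-w\rangle\le(\|Ap_k\|+\|y_k-w\|)\,e_i(p_k)\to0.\tag{10}$$

Suppose that $\langle Aw,p-w\rangle>0$ for some $w\in C$. Since $A$ is continuous and $\{p_k\}$ is bounded, there is $\delta>0$ such that, for all large $k$,
$$\langle Aw',p_k-w'\rangle>0\quad\text{whenever }\|w'-w\|\le\delta.$$
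Pseudomonotonicity on $H$ gives $\langle Ap_k,p_k-w'\rangle\ge0$ for all these $w'$. Equivalently, $\delta\|Ap_k\|\le\langle Ap_k,p_k-w\rangle$. By (10), $Ap_k\to0$, so $Ap=0$ by (A1). Pseudomonotonicity then gives $\langle Aw,w-p\rangle\ge0$, a contradiction. Lemma 1 shows that $p\in VI(C,A_i)$. □

From now on, let $\Delta_t=\max\{q_t,\rho_t^2\}$, $\Gamma_t=\|x_t-z\|^2$ and $a_t=\alpha_t\eta/2\in(0,\frac12]$.

**Lemma 6.** *Under Assumption 1 and (B1), every run satisfies*

(i) $\max\{\|u_t-z\|,\|w_t-z\|\}\le\|x_t-z\|\le R$;

(ii) $\|x_{t+1}-u_t\|\le\sqrt{m\Delta_t}+2\Lambda R\alpha_t$;

(iii) $\Delta_t\le\Gamma_t-\Gamma_{t+1}+4\Lambda R^2\alpha_t$;

(iv) $\Gamma_{t+1}\le(1-a_t)\Gamma_t+a_tb_t$, *where* $b_t=\frac4\eta\langle Fz,z-x_{t+1}\rangle$.

**Proof.** Applying (9) along Step 1 gives $\|u_t-z\|^2\le\Gamma_t$ and $\|v_m-z\|^2\le\Gamma_t-q_t$. One more application gives $\|U_{j_t}u_t-z\|^2\le\Gamma_t-\rho_t^2$. Therefore
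$$\|w_t-z\|^2\le\Gamma_t-\Delta_t.\tag{11}$$
Since $1-2\alpha_t\eta+\alpha_t^2\Lambda^2\le1-\alpha_t\eta\le(1-a_t)^2$, the map $I-\alpha_tF$ is $(1-a_t)$-Lipschitz. Moreover,
$$x_{t+1}-z=\big[(I-\alpha_tF)w_t-(I-\alpha_tF)z\big]-\alpha_tFz.\tag{12}$$
It follows that $\|x_{t+1}-z\|\le(1-a_t)\|x_t-z\|+a_tR$, and induction proves (i).

Next, $\|Fw_t\|\le\Lambda R+\eta R/2\le2\Lambda R$, so $\|x_{t+1}-w_t\|\le2\Lambda R\alpha_t$. In both cases of Step 3 we have $\|w_t-u_t\|\le\sqrt{m\Delta_t}$, using the Cauchy–Schwarz inequality when $w_t=v_m$. This proves (ii). Also,
$$\Gamma_{t+1}-\|w_t-z\|^2\le2R\|x_{t+1}-w_t\|\le4\Lambda R^2\alpha_t,$$
which together with (11) gives (iii). Finally, (iv) follows from (11), (12) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$. □

The next lemma explains the role of Step 1. Its bound on the weighted residual is smaller, by a factor $\sqrt m$, than its bound on the largest residual.

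**Lemma 7.** *Under Assumptions 1 and 2, every stage $n$ satisfies*
$$\bar\rho_n\le\frac{5R}{\sqrt n}\quad\text{in every run},\qquad\mathbb E\,\bar\sigma_n\le\frac{5R}{\sqrt{mn}}.$$

**Proof.** By (B2), $\Lambda\alpha_t\le1/n$ for $t\in W_n$. Summing Lemma 6 (iii) gives $\sum_{t\in W_n}\Delta_t\le5R^2$. Hence $\bar\rho_n^2\le20R^2/n$.

Let $\mathbb E_t$ denote expectation conditional on all draws before iteration $t$. These draws determine $x_t$ and $\pi_t$. Conditionally on them, $i_s$ has law $\pi_t$ and is independent of $v_s$, while $\tau$ is uniform and independent of $(v_0,\dots,v_m)$. Thus
$$\mathbb E_t\,q_t=\sum_{s=0}^{m-1}\mathbb E_t\sum_i\pi_t^i\,r_i(v_s)^2=m\,\mathbb E_t\,\sigma_t^2.$$
Since $q_t\le\Delta_t$, we obtain $\mathbb E\,\bar\sigma_n^2\le20R^2/(mn)$. Jensen's inequality completes the proof. □

We now pass from the weighted residual to each individual constraint. This is the key estimate, and it uses neither convexity nor continuity of the functions $r_i$.

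**Lemma 8.** *In every run, for every stage $n$ and every $i\le m$,*
$$\sum_{t\in G_n}r_i(u_t)\le\big(2n+4\sqrt n\,m^{1/4}\big)\bar\sigma_n+8\bar\rho_n.$$

**Proof.** If $\sigma_t=0$, then $r_i(u_t)=0$, because the weights are positive. We may therefore assume that $\bar\sigma_n>0$.

The $i$th weight equals $1/m$ at the start of the stage and is at most $1$ after the last update of the stage. Taking logarithms in Step 4 gives
$$\sum_{t\in W_n,\ \sigma_t>0}\ln\Big(1+\frac{\theta\,r_i(u_t)^2}{\sigma_t^2}\Big)\le\ln m+n\ln(1+\theta)\le2\ln m.$$
For $t\in G_n$, put $\beta_t=\theta\,r_i(u_t)^2/\bar\sigma_n^2$. Since $\sigma_t\le\bar\sigma_n$ on $G_n$, we have
$$\sum_{t\in G_n}\ln(1+\beta_t)\le2\ln m,\qquad r_i(u_t)=\bar\sigma_n\sqrt{\frac{n\beta_t}{\ln m}}.\tag{13}$$
We split $G_n$ into three classes.

*Indices with $\beta_t\le1$.* Here $\ln(1+\beta_t)\ge\beta_t/2$, so these $\beta_t$ sum to at most $4\ln m$. The corresponding numbers $r_i(u_t)^2$ sum to at most $4n\bar\sigma_n^2$. By the Cauchy–Schwarz inequality, this class contributes at most $2n\bar\sigma_n$.

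*Indices with $1<\beta_t\le m^{1/4}$.* By (13), there are at most $2\ln m/\ln2\le3\ln m$ of them. Each has $r_i(u_t)\le\bar\sigma_n\,m^{1/8}\sqrt{n/\ln m}$. Using $\ln m\le\frac32m^{1/4}$, we bound their contribution by
$$3\bar\sigma_n\,m^{1/8}\sqrt{n\ln m}\le4\bar\sigma_n\sqrt n\,m^{1/4}.$$

*Indices with $\beta_t>m^{1/4}$.* Each adds more than $\frac14\ln m$ to the sum in (13), so there are at most $8$ of them. Each has $r_i(u_t)\le\rho_t\le\bar\rho_n$.

Adding the three contributions proves the lemma. □

We can now prove the main theorem. Put
$$\varepsilon_n=\frac{40R}{\sqrt{mn}}+\frac{100R}{n^{3/2}}.$$

**Theorem 1.** *Let Assumption 1 and (B1) hold, and run Algorithm 1.*

(i) *For every outcome of the random choices, $\{x_t\}$ and $\{u_t\}$ converge strongly to the unique point $z\in VI(Sol,F)$.*

(ii) *Suppose that (B2) also holds. For every $n\in\{1,2,4,\dots\}$, stage $n$ ends after fewer than $4mn$ elementary steps in total, and*
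$$\max_{t\in G_n}\max_ir_i(u_t)\le\frac{5R}{\sqrt n}\quad\text{in every run},\tag{14}$$
$$\mathbb E\Big[\max_i\frac1{|G_n|}\sum_{t\in G_n}r_i(u_t)\Big]\le\varepsilon_n.\tag{15}$$

**Proof.** (i) Fix a run and a subsequence with $\liminf_k(\Gamma_{t_k+1}-\Gamma_{t_k})\ge0$. Lemma 6 (iii) gives $\Delta_{t_k}\to0$. Hence $\max_ir_i(u_{t_k})\to0$, and $\|x_{t_k+1}-u_{t_k}\|\to0$ by Lemma 6 (ii).

Pass to a further subsequence along which $b_{t_k}$ tends to its upper limit and $u_{t_k}\rightharpoonup p$. Lemma 5 gives $p\in Sol$. The upper limit therefore equals $\frac4\eta\langle Fz,z-p\rangle$, which is nonpositive because $z\in VI(Sol,F)$. By Lemma 2 and Lemma 6 (iv), $x_t\to z$. Lemma 6 (i) then gives $u_t\to z$.

(ii) The count is in Remark 1, and (14) follows from Lemma 7 and the definition of $G_n$. Since $|G_n|\ge n/2$, Lemmas 7 and 8 bound the left side of (15) by
$$\mathbb E\Big[4\bar\sigma_n+\frac{8m^{1/4}}{\sqrt n}\bar\sigma_n+\frac{16}n\bar\rho_n\Big]\le\frac{20R}{\sqrt{mn}}+\frac{40R}{m^{1/4}n}+\frac{80R}{n^{3/2}}.$$
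The number $m^{-1/4}n^{-1}$ is the geometric mean of $(mn)^{-1/2}$ and $n^{-3/2}$, so it is at most half their sum. This proves (15). □

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\max_ie_i(\hat u_n)\le\psi(5R/\sqrt n)\quad\text{in every run},\qquad\max_i\mathbb E\,e_i(\hat u_n)\le\psi(\varepsilon_n).$$
*Suppose in addition that all $A_i$ are $L$-Lipschitz with $L\ge1$. Put $K=3/(1-\kappa)+12L$, and let $0<\varepsilon\le KR$. Then each elementary step uses at most $4+\log_2L$ operator evaluations, and*

(i) *$\max_i\mathbb E\,e_i(\hat u_n)\le\varepsilon$ after $O\big(m(KR/\varepsilon)^{2/3}+(KR/\varepsilon)^2\big)$ elementary steps;*

(ii) *$\max_ie_i(\hat u_n)\le\varepsilon$ after $O\big(m(KR/\varepsilon)^2\big)$ elementary steps.*

*The implied constants are absolute.*

**Proof.** The first two bounds follow from (9), (14), (15) and Jensen's inequality, because $\psi$ is concave and nondecreasing.

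In the Lipschitz case, take $\omega(r)=Lr$, so that $\psi(r)=Kr$. Every $\lambda\le1/(2L)$ satisfies (8), which bounds the number of evaluations in a step. For (i), take the least power of two with
$$n\ge\max\{(200KR/\varepsilon)^{2/3},\ (80KR/\varepsilon)^2/m\}.$$
For (ii), take the least power of two with $n\ge(5KR/\varepsilon)^2$. □

When the constraints have convex merit functions, (15) controls all of them at a single point.

**Corollary 2.** *Let $\varphi_1,\dots,\varphi_m:H\to\mathbb R$, $m\ge2$, be convex and $1$-Lipschitz. Suppose that the system $\varphi_j\le0$ $(j\le m)$ has a solution within distance $D$ of $x_1$. For $0<\varepsilon\le D$, Algorithm 1 yields a point $\bar u$ with $\mathbb E\max_j\varphi_j(\bar u)_+\le\varepsilon$ using $O\big(m(D/\varepsilon)^{2/3}+(D/\varepsilon)^2\big)$ evaluations of individual functions and subgradients.*

**Proof.** Take $N=0$, $Fx=x-x_1$ and $\alpha_t=1/t$, so that $R\le2D$. Put $T_jx=x$ if $\varphi_j(x)\le0$. Otherwise put $T_jx=x-\varphi_j(x)g/\|g\|^2$ for a selected $g\in\partial\varphi_j(x)$, which is nonzero by consistency.

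Then $Fix(T_j)=\{\varphi_j\le0\}$, and $T_j$ is quasi-nonexpansive by (6). Since $\|g\|\le1$, we have $\varphi_j(x)_+\le\|x-T_jx\|=2r_j(x)$. This inequality and the weak lower semicontinuity of $\varphi_j$ give (A2). For $\bar u=|G_n|^{-1}\sum_{t\in G_n}u_t$, convexity and (15) give $\mathbb E\max_j\varphi_j(\bar u)_+\le2\varepsilon_n$. Choose $n$ as in the proof of Corollary 1 (i), with $4D$ in place of $KR$. □

**Remark 2.**

(i) Theorem 1 and the first part of Corollary 1 apply to all problems covered by [5]. They require no Lipschitz condition on the $A_i$, no continuity of the $T_j$ and no error bound.

(ii) Our cost measure is the total number of evaluations. Step 1 is sequential, so the bounds do not describe parallel running time. The search (8) uses one projection onto $C$ per trial, and the output rule keeps the points $u_t$ of the current stage.

(iii) The bound (4) also covers an unknown optimal value. Corollary 2 improves it only when that value, or an attainable target value, is given.

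## 4. Worst-Case Examples

In this section we show that the orders in Corollary 1 cannot be improved in general. Let $H=C=\ell_2$, with orthonormal basis $\mathbf b_0,\mathbf b_1,\dots$, and let $x_1=0$. Denote by $\mathcal P(N,M,D)$ the class of instances of Problem 1 in which

- each $A_i$ is pseudomonotone, $1$-Lipschitz and weakly sequentially continuous;
- each $T_j$ is quasi-nonexpansive and $I-T_j$ is demiclosed at zero;
- $Sol$ contains a point of norm at most $D$.

A *method with budget $Q$* makes $Q$ queries $(i,x)$, receiving $A_ix$ if $i\le N$ and $T_{i-N}x$ otherwise. It then outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed.

We call the method *deterministic* if its queries do not depend on the seed and its output is drawn from a finitely supported distribution determined by the answers. This allows any averaging of, or random selection among, the iterates of a scheme such as (3).

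Our examples hide a chain of orthonormal vectors $g_1,\dots,g_k$, which a method can discover only one at a time. Fix an integer $\mu\ge1$, put $k=\lceil8Q/\mu\rceil$, and let $\Omega_1,\dots,\Omega_k\subset\{1,\dots,m\}$ each have at least $\mu$ elements. Let $J_l$ be uniform on $\Omega_l$, and let $\zeta$ be an auxiliary real random variable. The seed, $\zeta$ and $J_1,\dots,J_k$ are independent.

A *simulator* answers queries while keeping a level $\ell$, initially $0$. On receiving $(i,x)$, it first raises $\ell$ by one if $\ell<k$ and $i=J_{\ell+1}$. Using the updated level, it then returns a measurable function of
$$i,\ x,\ \zeta,\ J_1,\dots,J_\ell,\ g_1,\dots,g_\ell.$$
A query point or the output is *submitted at level $\ell$* if the level equals $\ell$ just before it is produced.

**Lemma 9.** *Fix a method with budget $Q$, a simulator and $\delta>0$. There are distinct nonrandom $g_1,\dots,g_k\in\{\mathbf b_1,\mathbf b_2,\dots\}$ for which the following event $\mathcal E$ has probability at least $3/8$ in the simulated run: the final level is less than $k$, and every point $x$ submitted at a level $\ell$ satisfies $|\langle x,g_l\rangle|\le\delta$ for all $l>\ell$.*

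**Proof.** Suppose that $g_1,\dots,g_{l-1}$ have been chosen. The points submitted at levels below $l$ do not depend on $g_l,\dots,g_k$, and there are at most $Q+1$ of them. The maximum of $|\langle x,\mathbf b_d\rangle|$ over these points tends to zero as $d\to\infty$ in every run, and hence in probability. Choose $g_l=\mathbf b_d$, not used before, so that this maximum exceeds $\delta$ with probability at most $1/(8k)$. The second requirement in $\mathcal E$ then fails with probability at most $1/8$.

Let $E_l$ be the event that the level is raised to $l$ by one of the first $\lfloor\mu/4\rfloor$ queries submitted at level $l-1$. Condition on the seed, $\zeta$ and $J_1,\dots,J_{l-1}$. The indices queried at level $l-1$ then form an initial segment of a fixed sequence, while $J_l$ is still uniform on $\Omega_l$. Thus $\mathbb P(E_l)\le1/4$.

By Markov's inequality, with probability at least $1/2$ fewer than $k/2$ of the events $E_l$ occur. In that case, reaching level $k$ would take more than $(k/2)(\mu/4)\ge Q$ queries. Therefore $\mathbb P(\mathcal E)\ge\frac12-\frac18=\frac38$. □

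In both examples below, we write $\xi_l(x)=\langle x,g_l\rangle$ for $1\le l\le k$.

**Example 1.** Let $g_1,\dots,g_k$ be orthonormal, $h=D/\sqrt k$ and $\delta=h/(4k+2)$. With the conventions $\xi_0\equiv h$ and $g_0=0$, put
$$\chi_l(x)=(\xi_{l-1}(x)-\xi_l(x)-2\delta)_+,\qquad d_l=g_{l-1}-g_l\qquad(1\le l\le k).$$
For each $i\le m$, let $\mathcal L_i\subset\{1,\dots,k\}$ be a set of integers with the same parity as $i$. Put $K_i=\{x:\chi_l(x)=0\ \forall l\in\mathcal L_i\}$. The normals $d_l$, $l\in\mathcal L_i$, are pairwise orthogonal, so
$$x-P_{K_i}x=\sum_{l\in\mathcal L_i}\chi_l(x)\frac{d_l}{\|d_l\|^2}.\tag{16}$$

Set $A_i=I-P_{K_i}$ and $T_j=P_{K_{N+j}}$. Each map (16) is monotone, $1$-Lipschitz and weakly sequentially continuous. The point $h\sum_{l=1}^kg_l$ has norm $D$ and lies in every $K_i$. Hence the instance belongs to $\mathcal P(N,M,D)$. By (16) and by telescoping,
$$e_i(x)^2\ge\frac12\sum_{l\in\mathcal L_i}\chi_l(x)^2,\qquad\text{and}\qquad\sum_{l=1}^k\chi_l(x)\ge\frac h2\ \text{ if }\xi_k(x)\le\delta.\tag{17}$$

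**Example 2.** Let $\mathbf b_0,g_1,\dots,g_k$ be orthonormal, $h=D/\sqrt{k+1}$, $\zeta\in[0,h]$ and $\nu>0$. Put $p=\zeta\mathbf b_0+h\sum_{l=1}^kg_l$, so that $\|p\|\le D$. With $\operatorname{sgn}0=1$, define
$$V_0x=x+\nu\operatorname{sgn}(\zeta-\langle x,\mathbf b_0\rangle)\mathbf b_0,\qquad Vx=\begin{cases}V_0x,&|\zeta-\langle x,\mathbf b_0\rangle|>\nu,\\ p,&\text{otherwise.}\end{cases}$$
Let $l(x)$ be the least $l\in\{1,\dots,k\}$ with $\xi_l(x)<h/2$, if there is one. Given $\Omega\subset\{N+1,\dots,m\}$ and $J_1,\dots,J_k\in\Omega$, put for $i\in\Omega$
$$T_{i-N}x=\begin{cases}x+(h-\xi_l(x))g_l,&\text{if }l=l(x)\text{ exists and }J_l=i,\\ Vx,&\text{otherwise.}\end{cases}\tag{18}$$
The remaining mappings are the identity, and all $A_i$ are zero.

Each mapping $T$ in (18) fixes $p$ and does not increase the distance to $p$. It also satisfies
$$\|x-Tx\|\ge\min\{h/2,\ \nu,\ \|x-p\|\}.$$
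Hence $Fix(T)=\{p\}$, $T$ is quasi-nonexpansive, and every sequence whose residuals tend to zero converges to $p$. The instance therefore belongs to $\mathcal P(N,M,D)$. These mappings are discontinuous, which both (A2) and the assumptions of [5] permit.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $M\ge1$, $m=N+M\ge2$, $Q\ge m$ and $D>0$. For every method with budget $Q$, each of the following inequalities holds on some instance in $\mathcal P(N,M,D)$:*

(i) $\mathbb E\max_ie_i(\hat x)\ge cD\sqrt{M/Q}$;

(ii) $\max_i\mathbb E\,e_i(\hat x)\ge cD\big((m/Q)^{3/2}+Q^{-1/2}\big)$;

(iii) $\max_i\mathbb E\,e_i(\hat x)\ge cDm/Q$, *provided that the method is deterministic.*

**Proof.** (i) Use Example 2 with a set $\Omega$ of size $\mu$, where $1\le\mu\le M$. Take $\Omega_l=\Omega$, $k=\lceil8Q/\mu\rceil$, $\delta=h/4$ and $\nu=h/(16Q2^Q)$, and let $\zeta$ be uniform on $[0,h]$. The simulator uses the first line of (18) if $l(x)$ exists, is at most the updated level, and satisfies $J_{l(x)}=i$. Otherwise it returns $V_0x$. This rule uses only the data allowed to a simulator. Choose the $g_l$ by Lemma 9.

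On $\mathcal E$, a query $(i,x)$ submitted at level $\ell$ has $\ell<k$ and $l(x)\le\ell+1$. If $l(x)$ is at most the updated level, the simulator and (18) take the same branch. If not, then $l(x)=\ell+1$ and the level was not raised, so $i\ne J_{\ell+1}$ and both take the second branch. Thus the answers agree unless $|\zeta-\langle x,\mathbf b_0\rangle|\le\nu$.

Given the seed and the $J_l$, the simulated run depends on $\zeta$ only through at most $Q$ signs. Its query points therefore lie in a set of at most $Q2^Q$ points that does not depend on $\zeta$. The probability that one of them satisfies $|\zeta-\langle x,\mathbf b_0\rangle|\le\nu$ is at most $2\nu Q2^Q/h=1/8$.

By induction over the queries, with probability at least $1/4$ the true and simulated runs coincide and $\xi_k(\hat x)\le\delta$. In that case $l(\hat x)$ exists, and the constraint with index $J_{l(\hat x)}$ has residual greater than $h/2$. Averaging over $\zeta$ and the $J_l$, we find a fixed instance with
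$$\mathbb E\max_{i\in\Omega}e_i(\hat x)\ge\frac h8\ge\frac D8\sqrt{\frac{\mu}{10Q}},\tag{19}$$
where we used $k+1\le10Q/\mu$. Taking $\mu=M$ proves (i).

(ii) Taking $\mu=1$ in (19) gives a lower bound of order $DQ^{-1/2}$ for a single constraint.

For the other term, use Example 1. Let $\mu=\lfloor m/2\rfloor\ge m/3$ and $k=\lceil8Q/\mu\rceil\le25Q/m$. Let $\Omega_l$ consist of the indices with the parity of $l$, and put $\mathcal L_i=\{l:J_l=i\}$. The simulator answers according to (16), omitting the terms whose index exceeds the updated level. Choose the $g_l$ by Lemma 9, with the $\delta$ of Example 1.

Consider, on $\mathcal E$, a query $(i,x)$ submitted at level $\ell$. If $\ell+1\in\mathcal L_i$, the level is raised and that term is included. Every omitted term therefore has $l\ge\ell+2$. For such $l$ we have $|\xi_{l-1}(x)|,|\xi_l(x)|\le\delta$, so $\chi_l(x)=0$. Hence on $\mathcal E$ the two runs coincide and $\xi_k(\hat x)\le\delta$.

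Fix values of the $J_l$ for which $\mathcal E$ has conditional probability at least $3/8$. By (17), $\sum_l\mathbb E\,\chi_l(\hat x)\ge3h/16$. Consequently, for some $l$,
$$\mathbb E\,e_{J_l}(\hat x)\ge\frac{3h}{16\sqrt2\,k}=\frac{3D}{16\sqrt2\,k^{3/2}}\ge\frac{3D}{16\sqrt2}\Big(\frac m{25Q}\Big)^{3/2}.$$
Whichever of the two instances gives the larger bound proves (ii).

(iii) For $m<8$ the claim follows from (ii). Let $m\ge8$ and $a=\lfloor m/4\rfloor\ge m/8$. Divide the queries into $k=\lceil Q/a\rceil\le9Q/m$ consecutive phases of at most $a$ queries each. We construct an instance of Example 1 as the method runs.

During phase $l$, answer according to (16), using only the terms with index below $l$. At the end of the phase, put $l$ into $\mathcal L_i$ for every $i$ that has the parity of $l$ and was not queried during the phase. There are at least $\lfloor m/2\rfloor-a\ge a$ such indices. Then choose a unit vector $g_l$ orthogonal to $g_1,\dots,g_{l-1}$ and to all points queried so far. Choose $g_k$ orthogonal also to the finitely many possible outputs.

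A query $(i,x)$ in phase $l$ has $l\notin\mathcal L_i$ and $\chi_{l'}(x)=0$ for all $l'>l$. All answers thus agree with the final instance. For every possible output $x$, (17) and the Cauchy–Schwarz inequality give
$$\sum_{i=1}^me_i(x)\ge\frac1{\sqrt{2k}}\sum_{i=1}^m\sum_{l\in\mathcal L_i}\chi_l(x)\ge\frac{ah}{2\sqrt{2k}}=\frac{aD}{2\sqrt2\,k}.$$
Taking expectations and dividing by $m$ gives $\max_i\mathbb E\,e_i(\hat x)\ge D/(16\sqrt2\,k)$, which proves (iii). □

**Corollary 3.** *Let $M\ge1$, $m\ge2$ and $0<\varepsilon<cD$. The least budget with which a method can guarantee $\max_i\mathbb E\,e_i(\hat x)\le\varepsilon$ on $\mathcal P(N,M,D)$ is*
$$\Theta\big(m(D/\varepsilon)^{2/3}+(D/\varepsilon)^2\big),$$
*whereas deterministic methods need $\Omega(mD/\varepsilon)$. If also $M\ge N$, the least budget guaranteeing $\mathbb E\max_ie_i(\hat x)\le\varepsilon$ is $\Theta(mD^2/\varepsilon^2)$. Algorithm 1 with $F=I$ and $\alpha_t=1/t$ attains both optimal orders.*

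**Proof.** The upper bounds follow from Corollary 1 with $L=1$, $\kappa=0$ and $R\le2D$, choosing $n$ with $2D$ in place of $R$. The lower bounds follow from Theorem 2 when $Q\ge m$. A method with a smaller budget can be padded to budget $m$. After decreasing $c$ if necessary, Theorem 2 shows that it cannot reach accuracy $\varepsilon<cD$. □

## 5. Conclusions

For the systems considered in [5], strong convergence can be combined with explicit residual bounds without strengthening the hypotheses on the operators. For Lipschitz cost operators and $M\ge1$, the constraintwise complexity of Algorithm 1 is optimal in infinite dimensions, jointly in the accuracy and the number of constraints, with no logarithmic loss. When $m\ge(D/\varepsilon)^{4/3}$, it is smaller than that of every deterministic method by a factor of order at least $(D/\varepsilon)^{1/3}$.

For the largest residual at a single point, our upper and lower bounds match when the fixed point constraints make up a fixed proportion of the system. We have not determined the optimal dependence on $N$ for that criterion when $N$ is much larger than $M$.

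## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S.; Sabach, S. Common solutions to variational inequalities. *Set-Valued Var. Anal.* **2012**, *20*, 229–247.
3. Hieu, D.V. Parallel and cyclic hybrid subgradient extragradient methods for variational inequalities. *Afr. Mat.* **2017**, *28*, 677–692.
4. Anh, P.N.; Phuong, N.X. A parallel extragradient-like projection method for unrelated variational inequalities and fixed point problems. *J. Fixed Point Theory Appl.* **2018**, *20*, 74.
5. Jolaoso, L.O.; Aphane, M. An efficient parallel extragradient method for systems of variational inequalities involving fixed points of demicontractive mappings. *Symmetry* **2020**, *12*, 1915.
6. Combettes, P.L.; Madariaga, J.I. A geometric framework for stochastic iterations. *arXiv* **2025**, arXiv:2504.02761.
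7. Madariaga, J.I. An abstract stochastic Haugazeau method for best approximation. *arXiv* **2026**, arXiv:2603.00891.
8. Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *Conference on Learning Theory*, 2021; arXiv:2105.01778.
9. Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Stochastic bias-reduced gradient methods. In *Advances in Neural Information Processing Systems*, 2021; arXiv:2106.09481.
10. He, B.S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **1997**, *35*, 69–76.
11. Solodov, M.V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **1996**, *34*, 1814–1830.
12. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; North-Holland: Amsterdam, The Netherlands, 2001; pp. 473–504.
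13. Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, *42*, 488–499.
14. Orseau, L.; Lattimore, T.; Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, 2017.
15. Christiano, P.; Kelner, J.A.; Mądry, A.; Spielman, D.A.; Teng, S.-H. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *ACM Symposium on Theory of Computing*, 2011; pp. 273–282.
16. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
17. Wang, M.; Liu, H.; Yang, J. A reconsideration of quasimonotone variational inequality problems. *arXiv* **2025**, arXiv:2506.09389.
18. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
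19. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
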